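# Identifiability of State-dependent Speciation and Extinction Models via Color Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-dependent speciation and extinction models are a standard tool for inferring diversification rates from the phylogeny of living species. When all lineages share the same rates, Louca and Pennell determined exactly what such a tree reveals. We answer the same question when the rates also depend on a hidden heritable type, which may range over an arbitrary space. We show that tree likelihoods span the same functions as message passing on the type space. Hence, two models generate the same random tree if and only if a version of color refinement does not distinguish them. For rates that are constant in time and types that change by jumps, we deduce that speciation, extinction and transition rates are identifiable up to merging equivalent types, provided the sampling fractions are known. No genericity assumption is needed, and the identification is stable uniformly in the number of types. Finally, the parameters of a finite irreducible model without redundant types can be estimated from a single tree at the parametric rate. This settles the case with extinction of a problem that Dragomir, Allman and Rhodes solved for generic pure-birth models.

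## 1 Introduction

Rates of speciation and extinction are commonly estimated by fitting a birth–death process to a *reconstructed tree*, the dated genealogy of the sampled species alive today [18]. Extinct lineages do not appear in this tree, so different models may give it the same law. Such models are called *congruent*. Louca and Pennell [15] classified congruent models when the rates depend on time alone: the tree determines one function, the *pulled speciation rate*, and nothing else.

Many models in use also let the rates depend on a heritable type. Examples are BiSSE [16], MuSSE [8], HiSSE [2] and, for continuous traits, QuaSSE [7]. Their identifiability is much less understood; see [17] for a discussion. Dragomir, Allman and Rhodes [6] raised the problem of proving it. They showed that one large tree identifies generic parameters if there are finitely many types, the rates are constant, and *no species goes extinct*. This leaves two questions. Does one tree still identify the model in the presence of extinction? And what replaces the pulled speciation rate when the rates depend on both time and type?

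**Present work.** We answer both questions with an idea from the theory of graph neural networks. Böker, Levie, Huang, Villar and Morris [3] replace each vertex of a graphon by its color in a compact space of iterated measures. They show by repeated use of the Stone–Weierstrass theorem that message passing approximates every continuous function of the color. Compactness then turns separation into a uniform stability statement. We apply this scheme to the hidden types, with tree likelihoods in the role of the networks.

**Theorem 1 (informal).**

1. Two models with time- and type-dependent rates are congruent if and only if color refinement does not distinguish their pulled models.
2. Suppose that the rates are constant in time, types jump at a bounded rate, and sampling fractions are known. Then the law of the tree at one age determines all rates, up to merging types of equal color. Close tree laws imply close color distributions, with constants independent of the number of types.
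3. In the setting of item 2, one large tree suffices. For a finite irreducible model without redundant types, the error is of order $n^{-1/2}$, where $n$ is the number of lineages of the tree at a fixed age.

No trait has to be observed, not even at the leaves. The formal statements are Theorems 5, 8 and 10, and the proofs are in Appendix A.

### 1.1 Related work and motivation

**Rates shared by all lineages.** For constant rates $\lambda,\mu$ and sampling fraction $\rho$, only $\lambda\rho$ and $\lambda-\mu$ are identifiable [19]. This and the classification in [15] are the one-type cases of Theorems 8 and 5. Legried and Terhorst [14] proved identifiability for piecewise constant rates.

**Type-dependent rates.** Besides [6], the closest work is that of Tarasov and Uyeda [20]. They construct congruent models by splitting states into hidden copies, and they argue that finite constant-rate models admit no other kind of congruence. Corollary 9 proves a precise form of this statement, and we do not claim the statement as ours. To our knowledge, the classification for time-dependent rates and general type spaces, the uniform stability, and the single-tree result with extinction are new. The reduction to a pure-birth process in Lemma 2 is known; see [5, 18].

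**Iterated measures.** The color spaces in [3] come from Grebík and Rocha [9], who characterized them by tree homomorphism densities. Hladký, Hng and Limbach [10] showed that the Galton–Watson tree of a graphon determines its color distribution. In their setting, generations are discrete and every individual is observed. Related ideas are the adapted distributions of Hoover and Keisler [11] and the characterization of probabilistic bisimulation by tests that copy the current state [4, 13]. The additional difficulty here is that pruning extinct lineages makes the observed process inhomogeneous in time. We overcome it with an elementary commutative case of the rigidity of close operator algebras, a theme that goes back to [12].

## 2 Background

**Analysis.** We write $\mathscr P(Y)$ for the probability measures on $Y$ with the weak topology. It is compact and metrizable if $Y$ is. An *algebra* is a uniformly closed algebra of bounded real Borel functions that contains the constants. By the Weierstrass theorem, an algebra is closed under composition with continuous functions. In particular, it contains $1/f$ whenever it contains $f$ and $\inf f>0$.

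**Models.** Time is measured as *age*, which runs from $T>0$ at the origin down to $0$ at the present. Fix a finite set $O$ of observable characters. Taking $|O|=1$ means that no trait is observed.

A *model* has a standard Borel space $X$ of types and starts at age $T$ with one species whose type has law $\pi$.

- Along a lineage, the type follows a measurable Markov process. For $s\le t$, we write $P_{t,s}f(x)$ for the expectation of $f$ at age $s$, given type $x$ at age $t$.
- At age $t$, a species of type $x$ dies at rate $\mu_t(x)$. At rate $\lambda_t(x)$, it splits into a left and a right daughter of type $x$, which then evolve independently.
- At age $0$, it is sampled and shows character $o$ with probability $\rho_o(x)$. We put $\rho=\sum_o\rho_o\le1$.

We assume throughout that $\inf\lambda>0$ and $\inf\rho>0$. We also assume that some algebra $\mathcal B$ contains all $\rho_o$, and that $t\mapsto\lambda_t$, $t\mapsto\mu_t$ and $(t,s)\mapsto P_{t,s}f$, for $f\in\mathcal B$, are continuous maps into $\mathcal B$. This covers finite type spaces with continuous rates. It also covers Brownian traits, with $\mathcal B$ the bounded uniformly continuous functions.

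**Trees.** The reconstructed tree is obtained by deleting all lineages without sampled descendants, suppressing nodes with one child, and forgetting all types. Thus a nonempty tree is either a leaf $o\in O$ or a triple $(s,\tau_1,\tau_2)$, where $s$ is the age of the first split and $\tau_1,\tau_2$ are trees with node ages at most $s$.

Let $\mathbb T_t$ be the set of trees with node ages in $[0,t]$. Ties between ages are allowed. For $t>0$, the trees of one leaf-labeled shape form a compact polytope with nonempty interior, which we equip with Lebesgue measure. The *tree law* $\mathcal L\in\mathscr P(\mathbb T_T)$ is the law of the reconstructed tree conditioned on being nonempty. Two models are *congruent* if their tree laws agree.

**The pulled model.** Let $u_t(x)$ be the probability that a species of type $x$ at age $t$ has a sampled descendant. For a continuous map $t\mapsto v_t\in\mathcal B$, define the Feynman–Kac operators

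$$
P^v_{t,s}f=\sum_{j\ge0}\ \int_{s\le r_1\le\dots\le r_j\le t}P_{t,r_j}v_{r_j}P_{r_j,r_{j-1}}\cdots v_{r_1}P_{r_1,s}f\,dr. \tag{1}
$$

The *pulled model* consists of

$$
a_t=\lambda_tu_t,\qquad \hat P_{t,s}f=\frac{P^{\lambda-\mu-a}_{t,s}(u_sf)}{u_t},\qquad e_o=\frac{\rho_o}{\rho},\qquad \hat\pi=\frac{u_T\,\pi}{\int u_T\,d\pi}.
$$

Put $U=\hat P^{-a}$, and define the *tree likelihoods* $d_\tau(t)\in\mathcal B$, for $\tau\in\mathbb T_t$, by

$$
d_o(t)=U_{t,0}e_o,\qquad d_{(s,\tau_1,\tau_2)}(t)=U_{t,s}\bigl(a_s\,d_{\tau_1}(s)\,d_{\tau_2}(s)\bigr). \tag{2}
$$

**Lemma 2.** The map $t\mapsto u_t$ is continuous into $\mathcal B$, we have $\inf u>0$, and the $\hat P_{t,s}$ are Markov transition operators. The tree law has the continuous density $\tau\mapsto\int d_\tau(T)\,d\hat\pi$. Moreover, $\int_{\mathbb T_t}d_\tau(t)\,d\tau=1$, where the sum over shapes converges uniformly on $X$.

## 3 Color refinement on types

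Let $K$ be a compact subset of a Euclidean space. Given Borel *signals* $\kappa_0,\dots,\kappa_h\colon X\to K$ and Markov kernels $N_1,\dots,N_h$ on $X$, define compact spaces $\mathbb M_j$ and *colors* $c_j\colon X\to\mathbb M_j$ by

$$
\mathbb M_0=K,\quad \mathbb M_j=K\times\mathscr P(\mathbb M_{j-1}),\qquad c_0=\kappa_0,\quad c_j(x)=\bigl(\kappa_j(x),\,(c_{j-1})_*N_j(x,\cdot)\bigr).
$$

These are iterated degree measures with signals, as in [3, Section 5], except that the signal and the kernel may change between rounds. The next lemma is the Stone–Weierstrass induction of [3, 9] in the form we need.

**Lemma 3.** Let $A_0,\dots,A_h$ be algebras on $X$. Suppose that $A_j$ contains the coordinates of $\kappa_j$ and that $N_jA_{j-1}\subseteq A_j$. Then $F\circ c_j\in A_j$ for every $F\in C(\mathbb M_j)$.

For a grid $\Gamma=\{0=t_0<\dots<t_h\}$, we run color refinement on the pulled model with

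$$
\kappa_j=\bigl(a_{t_j},(\hat P_{t_j,0}e_o)_{o\in O}\bigr),\qquad N_j=\hat P_{t_j,t_{j-1}}.
$$

We denote the last color by $c_\Gamma$. If $t_h=T$, we call $\nu_\Gamma=(c_\Gamma)_*\hat\pi$ the *color distribution* on $\Gamma$. When comparing two models, we use a common set $K$.

## 4 Universality of tree likelihoods

Let $(A_t)_{0\le t\le T}$ be the smallest family of subalgebras of $\mathcal B$ with

$$
e_o\in A_0,\qquad a_t\in A_t,\qquad \hat P_{t,s}A_s\subseteq A_t\quad(s\le t). \tag{3}
$$

These are the functions that message passing on the pulled model can approximate, alternating continuous pointwise updates with aggregation by $\hat P$. Let $V_t$ be the closed *linear* span of $\{d_\tau(t):\tau\in\mathbb T_t\}$.

**Theorem 4.** For every $t$, we have $V_t=A_t$. This space is the closure of the set of functions $F\circ c_\Gamma$, where $\Gamma$ is a grid ending at $t$ and $F$ is continuous.

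The reason is that a speciation event makes two independent copies of a hidden type, and so multiplies likelihoods. Applying Theorem 4 to the disjoint union of two models gives the classification.

**Theorem 5.** Two models are congruent if and only if $\nu_\Gamma=\nu'_\Gamma$ for every grid $\Gamma$ ending at $T$.

With one type and one character, the color distributions record exactly the function $t\mapsto a_t$, as in [15]. For finitely many types, the invariant often takes an equally explicit form. Call a model *separated* if it has finitely many types, continuous transition rates $q_t(i,j)$, a root law of full support, and pairwise distinct values $a_t(i)$ at each age $t$. Its pulled transition rates are $\hat q_t(i,j)=q_t(i,j)u_t(j)/u_t(i)$.

**Corollary 6.** Two separated models are congruent if and only if $a$, $\hat q$, $e$ and $\hat\pi$ agree after relabeling the types. Up to relabeling, the separated models congruent to a given one are exactly those with

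$$
\tilde\lambda=\frac a{\tilde u},\quad \tilde q(i,j)=\hat q(i,j)\frac{\tilde u(i)}{\tilde u(j)},\quad \tilde\mu=\tilde\lambda(1-\tilde u)+\frac{\tilde Q\tilde u-\partial_t\tilde u}{\tilde u},\quad \tilde\rho_o=e_o\tilde u_0,\quad \tilde\pi\propto\frac{\hat\pi}{\tilde u_T}.
$$

Here $\tilde Q$ is the generator with rates $\tilde q$, and $\tilde u$ is any positive function of age and type, continuously differentiable in age, for which $\tilde u_0\le1$ and $\tilde\mu\ge0$.

If $\inf\mu>0$, every sufficiently small $C^1$ perturbation of $u$ with the same value at age $0$ is admissible. The ambiguity of Louca and Pennell then consists of one free function per type.

## 5 Identifiability for constant rates

A *jump model* has rates $\lambda,\mu$ that do not depend on age, and $P_{t,s}=\exp((t-s)Q)$ with

$$
Qf(x)=\int\bigl(f(y)-f(x)\bigr)\,q(x,dy),\qquad \sup_x q(x,X)<\infty .
$$

BiSSE, MuSSE and HiSSE are jump models with finitely many types. Define

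$$
a=\lambda\rho,\qquad g=\lambda-\mu+\frac{Q\rho}{\rho},\qquad \hat q(x,dy)=q(x,dy)\frac{\rho(y)}{\rho(x)},\qquad \pi_0=\frac{\rho\,\pi}{\int\rho\,d\pi}, \tag{4}
$$

and let $\hat Q$ be the generator with rates $\hat q$. If $\rho$ is constant, then $g=\lambda-\mu$, $\hat q=q$ and $\pi_0=\pi$.

For $R\ge1$, call the model *$R$-bounded* if $1/R\le a\le R$, $|g|\le R$ and $\hat q(x,X)\le R$ for all $x$. Every jump model is $R$-bounded for large $R$. We now run color refinement with the same signal and kernel in every round:

$$
\kappa=(a,g,e)\in K=[1/R,R]\times[-R,R]\times\mathscr P(O),\qquad N=I+\hat Q/R .
$$

Define $\mathrm{pr}_h\colon\mathbb M_{h+1}\to\mathbb M_h$ by $\mathrm{pr}_0(k,\alpha)=k$ and $\mathrm{pr}_{h+1}(k,\alpha)=(k,(\mathrm{pr}_h)_*\alpha)$. Then $\mathrm{pr}_h\circ c_{h+1}=c_h$, so $c=(c_h)_h$ maps $X$ to the compact inverse limit $\mathbb M$. The *color distribution* of the jump model is $\nu=c_*\pi_0$. Fix a metric $\delta$ for the topology of $\mathscr P(\mathbb M)$, for example an iterated Prokhorov metric as in [3].

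The space $\mathbb M$ itself carries a jump model, the *universal model*, constructed in Appendix A.3. The tree likelihoods of every $R$-bounded model are those of the universal model composed with $c$.

**Theorem 7.** In the universal model, $V_t=C(\mathbb M)$ for every $t>0$.

This does not follow from Theorem 4 alone, since the algebras $A_t$ see the rates only through the unknown survival probabilities. We use analyticity to show that $A_t$ moves continuously with $t$. A subalgebra of $C(\mathbb M)$ cannot move continuously, so $A_t$ is constant. Letting $t$ tend to $0$ then isolates the rates.

**Theorem 8.** Fix $R$ and $T>0$. Two $R$-bounded jump models are congruent if and only if $\nu=\nu'$. Moreover, for every $\varepsilon>0$ there is an $\eta>0$ such that all pairs of $R$-bounded jump models satisfy

$$
\|\mathcal L-\mathcal L'\|_{\mathrm{TV}}\le\eta\ \Longrightarrow\ \delta(\nu,\nu')\le\varepsilon,\qquad \delta(\nu,\nu')\le\eta\ \Longrightarrow\ \|\mathcal L-\mathcal L'\|_{\mathrm{TV}}\le\varepsilon .
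$$

The constant $\eta$ does not depend on the type spaces. Since $\nu$ does not involve $T$, congruence at one age implies congruence at all ages.

**Known sampling fractions.** In applications, one usually specifies the probability $p_o\in(0,1]$ that a species showing character $o$ is sampled. In our notation this means $\sum_o\rho_o/p_o=1$. Then (4) can be inverted:

$$
\rho=\Bigl(\sum_o \frac{e_o}{p_o}\Bigr)^{-1},\qquad \lambda=\frac a\rho,\qquad q(x,dy)=\hat q(x,dy)\frac{\rho(x)}{\rho(y)},\qquad \mu=\lambda-g+\frac{Q\rho}\rho. \tag{5}
$$

Hence, the color of a type determines its speciation rate, its extinction rate and its transition rates to other colors.

A *lumping* of a finite model is a partition of $X$ such that $\lambda$, $\mu$ and all $\rho_o$ are constant on classes, and $q(x,C)$ is constant over $x\in B$ for all distinct classes $B,C$. It defines a *quotient* model on the classes. The model is *reduced* if its only lumping is the partition into singletons. It is *accessible* if every type can be reached from the support of $\pi$.

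**Corollary 9.** Two finite accessible jump models with the same sampling fractions are congruent if and only if they have isomorphic quotients. Among reduced accessible models, the tree law therefore determines the number of types and all parameters up to relabeling.

For example, a model is reduced whenever the pairs $(\lambda(i),\mu(i))$ are distinct.

## 6 Extension to a single tree

In practice, only one tree is observed. Consider a jump model and fix $\sigma>0$. Cut a reconstructed tree of age $T\ge\sigma$ at age $\sigma$. This gives $n$ subtrees in $\mathbb T_\sigma$, whose empirical distribution we denote by $\mathcal E$.

Let $B_1,B_2,\dots$ list the intersections of rational boxes with the shape polytopes of $\mathbb T_\sigma$. Define the metric

$$
\Delta(\mathcal L,\mathcal L')=\sum_j2^{-j}\,|\mathcal L(B_j)-\mathcal L'(B_j)|.
$$

Write $\mathcal L_\nu$ for the tree law at age $\sigma$ of a model with color distribution $\nu$. Let $\nu^*$ be a measurably chosen minimizer of $\Delta(\mathcal L_\nu,\mathcal E)$ over $\mathscr P(\mathbb M)$.

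For finite models, fix $m$, the sampling fractions, and a compact set $\Theta$ of parameter vectors $\theta=(\lambda,\mu,(\rho_o)_o,q)$ of models with $m$ types. Let $\theta^*$ be the first component of a measurably chosen minimizer of $\Delta(\mathcal L_{\theta,\pi},\mathcal E)$ over $\Theta\times\mathscr P(\{1,\dots,m\})$. We write $\operatorname{dist}$ for the Euclidean distance minimized over relabelings.

**Theorem 10.** Let $\varepsilon>0$.

1. Let $\nu_\sigma$ be the color distribution obtained by using as root law the empirical type distribution of all species alive at age $\sigma$. There is an $n_0$ such that, for every $R$-bounded jump model and every $T\ge\sigma$,
$$\Pr\bigl[n\ge n_0\text{ and }\delta(\nu^*,\nu_\sigma)>\varepsilon\bigr]\le\varepsilon.$$
2. Let $\theta\in\Theta$ be reduced, with irreducible $Q$. There is a $C$ such that, for every root law and every $T\ge\sigma$,
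$$\Pr\bigl[n\ge1\text{ and }\operatorname{dist}(\theta^*,\theta)>Cn^{-1/2}\bigr]\le\varepsilon.$$

A finite irreducible supercritical process survives with positive probability, and its population then tends to infinity [1, Chapter V]. Each species alive at age $\sigma$ contributes to $n$ with probability at least $\min u_\sigma>0$. Thus, conditioned on a nonempty tree, $n\to\infty$ in probability as $T\to\infty$, and $\theta^*$ is consistent.

## 7 Conclusion

Color refinement describes exactly what a reconstructed tree reveals about a state-dependent birth–death model. For separated models with time-dependent rates, one function per type remains free. For jump models with known sampling fractions, only the merging of equivalent types is invisible.

Two limitations remain. First, identifiability for constant rates cannot extend to all type processes. A trait that increases deterministically acts as a clock and reproduces the ambiguity of [15]. Theorem 5 covers diffusing traits, but we have not determined when their rates are identifiable. Second, we assume that both daughters inherit the type of the parent. If types change at speciation, the product in (2) is no longer pointwise, and Theorem 4 does not apply.

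## References

1. K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.
2. J. M. Beaulieu and B. C. O'Meara. Detecting hidden diversification shifts in models of trait-dependent speciation and extinction. *Syst. Biol.* 65, 2016.
3. J. Böker, R. Levie, N. Huang, S. Villar and C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023. arXiv:2306.03698.
4. F. van Breugel, M. Mislove, J. Ouaknine and J. Worrell. Domain theory, testing and simulation for labelled Markov processes. *Theoret. Comput. Sci.* 333, 2005.
5. M. Celentano, W. S. DeWitt, S. Prillo and Y. S. Song. Exact and efficient phylodynamic simulation from arbitrarily large populations. *PNAS* 122, 2025.
6. D. Dragomir, E. S. Allman and J. A. Rhodes. Parameter identifiability of a multitype pure-birth model of speciation. *J. Comput. Biol.* 30, 2023.
7. R. G. FitzJohn. Quantitative traits and diversification. *Syst. Biol.* 59, 2010.
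8. R. G. FitzJohn. Diversitree: comparative phylogenetic analyses of diversification in R. *Methods Ecol. Evol.* 3, 2012.
9. J. Grebík and I. Rocha. Fractional isomorphism of graphons. *Combinatorica* 42, 2022.
10. J. Hladký, E. K. Hng and A. M. Limbach. Graphon branching processes and fractional isomorphism. arXiv preprint, 2024.
11. D. N. Hoover and H. J. Keisler. Adapted probability distributions. *Trans. Amer. Math. Soc.* 286, 1984.
12. R. V. Kadison and D. Kastler. Perturbations of von Neumann algebras I: stability of type. *Amer. J. Math.* 94, 1972.
13. K. G. Larsen and A. Skou. Bisimulation through probabilistic testing. *Inform. and Comput.* 94, 1991.
14. B. Legried and J. Terhorst. A class of identifiable phylogenetic birth–death models. *PNAS* 119, 2022.
15. S. Louca and M. W. Pennell. Extant timetrees are consistent with a myriad of diversification histories. *Nature* 580, 2020.
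16. W. P. Maddison, P. E. Midford and S. P. Otto. Estimating a binary character's effect on speciation and extinction. *Syst. Biol.* 56, 2007.
17. H. Morlon, S. Robin and F. Hartig. Studying speciation and extinction dynamics from phylogenies: addressing identifiability issues. *Trends Ecol. Evol.* 37, 2022.
18. S. Nee, R. M. May and P. H. Harvey. The reconstructed evolutionary process. *Phil. Trans. R. Soc. B* 344, 1994.
19. T. Stadler. On incomplete sampling under birth–death models and connections to the sampling-based coalescent. *J. Theoret. Biol.* 261, 2009.
20. S. Tarasov and J. Uyeda. Nonidentifiability of state-dependent diversification models (SSEs) is ubiquitous but not problematic for phylogenetics. bioRxiv preprint.

## A Proofs

### A.1 The pulled model

We use two standard properties of (1). The function $f_t=P^v_{t,s}f$ is the unique bounded solution of

$$f_t=P_{t,s}f+\int_s^tP_{t,r}(v_rf_r)\,dr,$$

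and $(P^v)^{v'}=P^{v+v'}$. The operators $P^v$ are positive, uniformly bounded and strongly continuous on $\mathcal B$, and they satisfy $P^v_{t,s}P^v_{s,r}=P^v_{t,r}$.

*Proof of Lemma 2.* Conditioning on the first birth or death gives

$$
u_t=P^{-\lambda-\mu}_{t,0}\rho+\int_0^tP^{-\lambda-\mu}_{t,r}\bigl(\lambda_r(2-u_r)u_r\bigr)\,dr .
$$

The Picard iterates started from $0$ take values in $[0,1]$, are continuous maps into $\mathcal B$, and converge uniformly to $u$. Following one line of descent shows that $u\ge\exp(-T\sup\mu)\inf\rho$.

The displayed equation says that $u_t=P^{\lambda-\mu-a}_{t,0}\rho$. Hence $P^{\lambda-\mu-a}_{t,s}u_s=u_t$, so $\hat P_{t,s}1=1$ and $\hat P$ is Markov.

Let $D_t(x,\cdot)$ be the unconditioned law of the tree of a species of type $x$ at age $t$, restricted to nonempty trees. Let $B$ be a Borel set of trees of one shape other than a leaf, and put $B^r=\{(\tau_1,\tau_2):(r,\tau_1,\tau_2)\in B\}$. At the first birth, either both daughters or exactly one must have sampled descendants. Therefore

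$$
D_t(B)=\int_0^tP^{-\lambda-\mu}_{t,r}\Bigl(\lambda_r(D_r\otimes D_r)(B^r)+2\lambda_r(1-u_r)D_r(B)\Bigr)dr .
$$

For a leaf $o$, the contribution of the first summand is replaced by $P^{-\lambda-\mu}_{t,0}\rho_o$. Solving these linear equations by induction on the shape gives the densities

$$
D_o(t)=P^{\lambda-\mu-2a}_{t,0}\rho_o,\qquad D_{(s,\tau_1,\tau_2)}(t)=P^{\lambda-\mu-2a}_{t,s}\bigl(\lambda_sD_{\tau_1}(s)D_{\tau_2}(s)\bigr). \tag{6}
$$

Since $U_{t,s}f=P^{\lambda-\mu-2a}_{t,s}(u_sf)/u_t$ and $u_0=\rho$, we get $D_\tau(t)=u_td_\tau(t)$. This proves the formula for the density and the identity $\int d_\tau(t)\,d\tau=1$.

By (2), $d_\tau(t)$ is norm-continuous in the node ages. The number of leaves is stochastically dominated by a Yule process of rate $\sup\lambda$. Together with $\inf u>0$, this gives uniform convergence of the sum over shapes. ∎

### A.2 Universality and congruence

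*Proof of Lemma 3.* The functions $F\in C(\mathbb M_j)$ with $F\circ c_j\in A_j$ form an algebra that contains the coordinates of $K$. For $j\ge1$, it also contains $(k,\alpha)\mapsto\int G\,d\alpha$ for every $G\in C(\mathbb M_{j-1})$. Indeed, composing this function with $c_j$ gives $N_j(G\circ c_{j-1})$, which lies in $A_j$ by induction. The algebra separates points, so it equals $C(\mathbb M_j)$ by the Stone–Weierstrass theorem. ∎

*Proof of Theorem 4.* Expand $U=\hat P^{-a}$ as in (1). For $f\in A_s$, every integrand is norm-continuous and takes values in $A_t$. Hence $U_{t,s}A_s\subseteq A_t$, and (2) gives $V_t\subseteq A_t$.

For the reverse inclusion, we show that $(V_t)$ is a family of algebras satisfying (3). We have $e_o=d_o(0)\in V_0$, and $1\in V_t$ by Lemma 2. Trees with a split at age exactly $t$ show that

$$a_tff'\in V_t\qquad\text{for all }f,f'\in V_t.$$

Taking $f'=1$, we see that $V_t$ is invariant under multiplication by $a_t$. It is then invariant under multiplication by $1/a_t$, which is a uniform limit of polynomials in $a_t$. So $V_t$ is an algebra containing $a_t$.

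Next, $U_{t,s}d_\tau(s)=d_\tau(t)$ gives $U_{t,s}V_s\subseteq V_t$. Expanding $\hat P=U^{a}$ as in (1) now gives $\hat P_{t,s}V_s\subseteq V_t$. By minimality, $A_t\subseteq V_t$.

Finally, let $C_t$ be the closure of the set of functions $F\circ c_\Gamma$ with $\Gamma$ ending at $t$. Lemma 3 gives $C_t\subseteq A_t$.

Suppose that $\Gamma'$ arises from $\Gamma$ by deleting an interior point $t_j$. If the color at $t_{j+1}$ for $\Gamma$ is $(k,\beta)$, then by the Chapman–Kolmogorov equation the color for $\Gamma'$ is $(k,\int\alpha\,d\beta(k',\alpha))$. This is a continuous function of $(k,\beta)$. Taking push-forwards in the later rounds shows that $c_{\Gamma'}$ is a continuous function of $c_\Gamma$.

Any two grids ending at $t$ have a common refinement, so $C_t$ is an algebra. It contains $a_t$, and $C_0$ contains all $e_o$. Appending $t$ to a grid that ends at $s<t$ shows that $\hat P_{t,s}C_s\subseteq C_t$. By minimality, $A_t\subseteq C_t$. ∎

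*Proof of Theorem 5.* Consider the model on $X\sqcup X'$ with no transitions between the two parts and with algebra $\mathcal B\oplus\mathcal B'$. Its likelihoods and colors restrict to those of the given models.

The two tree densities are continuous, and each shape polytope is the closure of its interior. So the tree laws agree if and only if the densities agree everywhere. By Lemma 2, this means that $\hat\pi-\hat\pi'$ annihilates $V_T$. By Theorem 4, this is equivalent to $\int F\,d\nu_\Gamma=\int F\,d\nu'_\Gamma$ for all $\Gamma$ and all continuous $F$. ∎

*Proof of Corollary 6.* Equal pulled models are congruent by Lemma 2. Conversely, assume congruence. In each model, number the types by increasing value of $a_t$. By continuity, this order does not depend on $t$.

For continuous $F,G$ and $s\le t$, the function $\hat P_{T,t}\bigl(F(a_t)\hat P_{t,s}G(a_s)\bigr)$ belongs to the algebra $A_T$ of the disjoint union. Hence, the values of $a$ at ages $t$ and $s$ have the same joint law under the two pulled chains. The same argument applies to the pair $(a_0,e)$ at age $0$. Every type has positive probability at every age. Therefore the numbers of types agree, and so do $a$, $\hat P$, $e$ and $\hat\pi$. The generator of $\hat P$ has rates $\hat q$, so these agree as well.

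In a finite model, $u$ is the unique solution of

$$
\partial_tu=Qu+(\lambda-\mu)u-\lambda u^2,\qquad u_0=\rho. \tag{7}
$$

A congruent separated model thus has the stated form, with $\tilde u$ its own survival probability. Conversely, the stated formulas define a model in which $\tilde u$ solves (7). Its survival probability is therefore $\tilde u$, and its pulled model is the given one. ∎

### A.3 Constant rates

**Normalized equations.** In a jump model, (7) holds as a differential equation in a Banach space. The function $w_t=u_t/\rho$ satisfies

$$
\partial_tw=\hat Qw+gw-aw^2,\qquad w_0=1, \tag{8}
$$

and $a_t=aw_t$. Differentiating the definition of $\hat P$ gives

$$\partial_t\hat P_{t,s}=\hat Q_t\hat P_{t,s},\qquad\text{where}\quad \hat Q_tf=\frac{\hat Q(w_tf)-f\hat Qw_t}{w_t}.$$

Note that $\hat Q_0=\hat Q$. It follows that

$$
U_{t,s}=Z_tZ_s^{-1},\qquad\text{where}\quad\partial_tZ_t=(\hat Q_t-aw_t)Z_t,\quad Z_0=I. \tag{9}
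$$

All operators here are bounded. The right-hand side of (8) is polynomial and $\inf w>0$. Hence $w_t$, $Z_t$ and $Z_t^{-1}$ are real-analytic in $t$ on a neighborhood of $[0,T]$.

**The universal model.** A point $z\in\mathbb M$ has coordinates $z_0=k$ and $z_{h+1}=(k,\alpha_h)$, where the measures $\alpha_h$ are consistent. By the Kolmogorov extension theorem, they are the marginals of a unique measure $N(z,\cdot)\in\mathscr P(\mathbb M)$. Continuous functions of finitely many coordinates are dense in $C(\mathbb M)$, so $N$ preserves $C(\mathbb M)$.

Write $k=(a,g,e)$, and define a jump model on $\mathbb M$, with $\mathcal B=C(\mathbb M)$, by

$$
q=RN,\qquad\rho_o=R^{-2}e_o,\qquad\lambda=R^2a,\qquad\mu=\lambda-g\ge0 .
$$

Its signal is $k$ and its kernel is $N$. By induction, $c_h(z)=z_h$. So its color distribution equals its root law, which may be any element of $\mathscr P(\mathbb M)$.

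For any $R$-bounded model, the map $c$ preserves signals and satisfies $c_*N(x,\cdot)=N(c(x),\cdot)$. Thus $F\mapsto F\circ c$ is an algebra homomorphism that intertwines the two generators $\hat Q$. By (2) and uniqueness in (8) and (9), it maps $w_t$ and $d_\tau(t)$ of the universal model to those of the given model. The tree law of the given model therefore has density

$$
\ell_\nu(\tau)=\frac{\int_{\mathbb M}w_T\,d_\tau(T)\,d\nu}{\int_{\mathbb M}w_T\,d\nu}. \tag{10}
$$

*Proof of Theorem 7.* We use $V_t=A_t$ throughout.

*Step 1: $U_{t,s}A_s=A_t$ for $0<s\le t$.* Since $U_{t,s}$ is invertible, $U_{t,s}A_s$ is a closed subspace of $A_t$. Let $\Lambda$ be a bounded linear functional on $C(\mathbb M)$ that vanishes on it, and fix a shape with $j$ internal nodes. By (2) and (9), $\Lambda(d_\tau(t))$ extends to a real-analytic function of the node ages on a connected neighborhood of $[0,t]^j$.

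This function vanishes for $\tau\in\mathbb T_s$, because then $d_\tau(t)=U_{t,s}d_\tau(s)$. These trees form a set with nonempty interior, so the function vanishes identically. Hence $\Lambda$ annihilates $V_t=A_t$, and the Hahn–Banach theorem gives the claim.

*Step 2: $A_t$ does not depend on $t>0$.* Let $0<s\le t$ be so close that $\|U_{t,s}-I\|<1$ and $\|U_{t,s}^{-1}-I\|<1$. Suppose that $A_s$ separates two points $y,z\in\mathbb M$. Then it contains a function $f$ with $\|f\|_\infty=1$, $f(y)=1$ and $f(z)=-1$. The function $U_{t,s}f\in A_t$ is positive at $y$ and negative at $z$, so $A_t$ separates $y$ and $z$. By Step 1, the same argument with $U_{t,s}^{-1}$ gives the converse.

By the Stone–Weierstrass theorem, a subalgebra of $C(\mathbb M)$ is determined by the pairs of points it separates. So $A_s=A_t$. The family is locally constant on $(0,T]$, and hence equal to a single algebra $A$.

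*Step 3: $A=C(\mathbb M)$.* For $t>0$, the closed space $A$ contains $a_t$, its derivative $\partial_ta_t$, and $\hat P_{t,0}e_o$. Letting $t\to0$ and using (8), we find that $A$ contains $a$, $a(g-a)$ and $e_o$. Since $1/a\in A$, it also contains $g$.

For $f\in A$ and $0<s\le t$, we have $\hat P_{t,s}f\in A$. Let $s\to0$ and then differentiate at $t=0$. This gives $\hat Qf\in A$, so $NA\subseteq A$. By Lemma 3, with $A$ in every round, $A$ contains $z\mapsto F(z_h)$ for all $h$ and all $F\in C(\mathbb M_h)$. These functions are dense in $C(\mathbb M)$. ∎

*Proof of Theorem 8.* By (10), the tree law depends only on $\nu$. If $\nu$ and $\nu'$ give the same tree law, then $\ell_\nu=\ell_{\nu'}$ everywhere by continuity. Theorem 7 then shows that the measures $w_T\nu$ and $w_T\nu'$ are proportional. As $w_T>0$ and $\nu,\nu'$ are probability measures, $\nu=\nu'$.

If $\nu_j\to\nu$, then $\ell_{\nu_j}\to\ell_\nu$ pointwise. By Scheffé's lemma, the tree laws converge in total variation. So the map from $\nu$ to the tree law is a continuous injection of the compact space $\mathscr P(\mathbb M)$. The map and its inverse are therefore uniformly continuous. ∎

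*Proof of Corollary 9.* Choose a common $R$. A quotient map preserves the signal, intertwines the kernels $N$, and pushes $\pi_0$ forward to the corresponding measure of the quotient. By induction it preserves colors, and hence $\nu$. So models with isomorphic quotients are congruent.

Conversely, for a color $z\ne c(x)$ we have $\hat q(x,c^{-1}(z))=R\,N(c(x),\{z\})$. Together with (5), this shows that the fibers of $c$ form a lumping, and that the parameters of the quotient can be read off from the set $c(X)\subseteq\mathbb M$. By accessibility, $c(X)$ is the set of points reachable under $N$ from the support of $\nu$. The root law of the quotient is proportional to $\nu/\rho$. Thus $\nu$ determines the quotient, and Theorem 8 finishes the proof. ∎

The proof also shows that $c$ is injective on a reduced finite model with known sampling fractions. By Theorem 7, such a model with $m$ types satisfies

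$$
\operatorname{span}\{d_\tau(t):\tau\in\mathbb T_t\}=\mathbb R^m\qquad(t>0). \tag{11}
$$

### A.4 A single tree

All tree laws in this subsection are taken at age $\sigma$.

**Lemma 11.** Let $k\ge2$. With probability at least $1-5/k$, either $n=0$ or $\Delta(\mathcal E,\mathcal L_{\nu_\sigma})\le k^{3/2}n^{-1/2}$.

*Proof.* Condition on the types $x_1,\dots,x_M$ of the species alive at age $\sigma$. We may assume $M\ge1$. Their reconstructed trees, which may be empty, are independent. The number $n$ of nonempty ones has mean $\bar n=\sum_iu_\sigma(x_i)$ and variance at most $\bar n$.

Let $n_j$ count the trees that lie in $B_j$. Then $n_j-n\mathcal L_{\nu_\sigma}(B_j)$ has mean zero. It is a sum of $M$ independent terms, each bounded in absolute value by the indicator that the corresponding tree is nonempty. So its variance is at most $\bar n$. Summing over $j$ gives

$$\mathbb E\bigl[n\,\Delta(\mathcal E,\mathcal L_{\nu_\sigma})\bigr]\le\sqrt{\bar n},$$

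where the product is read as $0$ if $n=0$. By Markov's inequality, $n\Delta\le k\sqrt{\bar n}$ except with probability $1/k$.

The event $1\le n<\bar n/k$ is empty unless $\bar n>k$. In that case, Chebyshev's inequality bounds its probability by $4/\bar n\le4/k$. Outside these two exceptional events, $n\ge1$ implies $n\Delta\le k\sqrt{kn}$. ∎

**Lemma 12.** Let $\theta\in\Theta$ be reduced, with irreducible $Q$. There is a $\gamma>0$ such that $\Delta(\mathcal L_{\theta',\pi'},\mathcal L_{\theta,\pi})\ge\gamma\operatorname{dist}(\theta',\theta)$ for all $\theta'\in\Theta$ and all root laws $\pi,\pi'$.

*Proof.* Otherwise, there are $\theta_j,\pi'_j,\pi_j$ with $\operatorname{dist}(\theta_j,\theta)>0$ and

$$\Delta(\mathcal L_{\theta_j,\pi'_j},\mathcal L_{\theta,\pi_j})\big/\operatorname{dist}(\theta_j,\theta)\to0.$$

Pass to a subsequence along which they converge to $\theta',\pi',\pi$. The models $(\theta',\pi')$ and $(\theta,\pi)$ are congruent, and the second is reduced and accessible. By Corollary 9, the accessible part of the first has a quotient isomorphic to $(\theta,\pi)$. It has at most $m$ types, so the two models are isomorphic. After relabeling, $(\theta',\pi')=(\theta,\pi)$.

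Along a further subsequence, the normalized differences $(\theta_j,\pi_j')-(\theta,\pi_j)$ converge to a unit vector $(\dot\theta,\dot\pi)$. A dot will denote the derivative at $(\theta,\pi)$ in this direction. On each shape, the tree density $\ell$ is jointly smooth in the parameters and the node ages. Our assumption therefore implies that $\dot\ell$ has integral zero over each of $B_1,B_2,\dots$. Hence $\dot\ell=0$. We show that this forces $(\dot\theta,\dot\pi)=0$.

Work in the ring $\mathbb R^m\oplus\epsilon\mathbb R^m$, with pointwise multiplication and $\epsilon^2=0$, and write $f^\epsilon=f+\epsilon\dot f$. For $0<t\le\sigma$, let $E_t$ be the real span of the elements $(a_td_\tau(t))^\epsilon$ with $\tau\in\mathbb T_t$. By (2) and the product rule, $E_t$ is closed under multiplication.

By (11), for each type $i$ the space $E_t$ contains an element $y=1_i+\epsilon f$, where $1_i$ is the indicator of $i$. It then contains $3y^2-2y^3=1_i$. Consequently,

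$$E_t=\mathbb R^m\oplus\epsilon I_t,$$

where $I_t$ consists of all functions supported on some set of types. Dividing by the invertible element $a_t^\epsilon$, we see that $f\in I_t$ if and only if $\epsilon f$ is a real linear combination of the elements $d_\tau(t)^\epsilon$.

Suppose that $1_i\in I_t$ for some $t<\sigma$. Applying $U^\epsilon_{\sigma,t}$ shows that $\epsilon U_{\sigma,t}1_i$ is a real linear combination of the elements $d_\tau(\sigma)^\epsilon$. Since $\dot\ell=0$, the pairing of $\hat\pi^\epsilon$ with any such combination has zero $\epsilon$-part. Thus $\int U_{\sigma,t}1_i\,d\hat\pi=0$. This is impossible, because $U_{\sigma,t}1_i$ is strictly positive by irreducibility.

So $I_t=0$ for $0<t<\sigma$. As $a_td_\tau(t)=\lambda D_\tau(t)$, this says that the derivative of $\lambda D_\tau(t)$ vanishes for all $0<t<\sigma$ and all $\tau\in\mathbb T_t$.

Take $\tau=o$ and let $t\to0$. Then the derivative of $\lambda\rho_o$ vanishes. Since $\sum_o\lambda\rho_o/p_o=\lambda$, we get $\dot\lambda=0$, then $\dot\rho_o=0$, and then $\dot D_\tau(t)=0$. By (6),

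$$\partial_tD_\tau=(Q+\lambda-\mu-2\lambda u_t)D_\tau.$$

Differentiating this in the parameters and using (11) gives $\dot Q=\operatorname{diag}(\dot\mu+2\lambda\dot u_t)$ for $0<t<\sigma$. Since $\dot Q1=0$, both sides vanish. Letting $t\to0$, where $\dot u_0=\dot\rho=0$, gives $\dot\mu=0$. So $\dot\theta=0$.

Now $\dot\ell=0$ and (11) show that the derivative of $\hat\pi$ vanishes. As $\pi$ is the normalization of $\hat\pi/u_\sigma$, also $\dot\pi=0$. This is a contradiction. ∎

*Proof of Theorem 10.* Choose $k\ge2$ with $5/k\le\varepsilon$. On the event of Lemma 11 with $n\ge1$, the triangle inequality shows that either fitted tree law is within $\Delta$-distance $2k^{3/2}n^{-1/2}$ of $\mathcal L_{\nu_\sigma}$.

By Theorem 8, the map $\nu\mapsto\mathcal L_\nu$ is injective and continuous with respect to $\Delta$. Since $\mathscr P(\mathbb M)$ is compact, its inverse is uniformly continuous. This proves the first statement. The second follows from Lemma 12 with $C=2k^{3/2}/\gamma$. ∎
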